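# An Intuitionistic Characterization of Domination in HFL Typability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking for higher-order modal fixpoint logic (HFL) reduces to a typability game, whose positions assign refinement types to fixpoint variables. Subtyping lets one position stand in for another, but it ignores the transitions of the system. We ask when, over a given finite transition system, one type *dominates* another, meaning that every closed formula with the first type also has the second. We show that domination is the largest subsumption relation for fixpoint variables that preserves the winner of every position. Its upward closed sets are exactly the possible winning regions of a variable. Our main theorem translates two questions into provability in intuitionistic propositional logic: whether domination fails, and whether an explicitly given set of types describes the meaning of some formula. Both problems are PSPACE-complete. The upper bound holds with no restriction on the order, and the lower bound holds already at order 3. For a fixed number of states, both problems are solvable in polynomial time.

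## 1 Introduction

Higher-order modal fixpoint logic (HFL) [19] adds higher-order predicates to the modal $\mu$-calculus, and serves as a target logic for the verification of higher-order programs [11]. Its model checking problem is $k$-EXPTIME complete at order $k\ge1$ [1]. Kobayashi, Lozes and Bruse [10] characterized the problem by a *typability game*, whose positions $F:\tau$ claim that a fixpoint variable $F$ has a refinement type $\tau$. Hosoi, Kobayashi and Tsukada [7] turned this game into a practical algorithm by constructing only a part of its arena.

One of their optimizations compares positions by strength [7, Appendix C.3]. If $\tau\le_{\mathcal L}\tau'$ and $F:\tau$ is winning, then $F:\tau'$ is winning too, whatever the equations are. Despite its subscript, however, the subtyping relation $\le_{\mathcal L}$ does not depend on the transitions of the system $\mathcal L$, and it misses many implications of this form. For example, over the file protocol of [7, Example 2], every closed formula of type $((q_0\to q_1)\to q_0)\to q_0$ also has type $((\top\to q_1)\to q_0)\to q_0$, although the former is not a subtype of the latter. This suggests the following question.

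> When does a win at $F:\tau$ force a win at $F:\tau'$? More generally, which sets of types can be the winning region of a variable?

For propositions, the Hennessy–Milner theorem [6] answers the first question: the two states must be bisimilar. At higher types, even decidability is not evident. The question ranges over all formulas of all orders, and the corresponding problems for pure $\lambda$-terms are undecidable [12, 18]. The size of the semantic domains is, moreover, non-elementary in the order.

In this paper, we answer both questions for all finite systems and all orders. Say that $\tau$ *dominates* $\tau'$ if every closed formula of type $\tau$ has type $\tau'$.

1. Domination can be used as a subsumption rule for fixpoint variables, under arbitrary alternation, without changing the winner of any position. No larger relation can. The winning regions of variables are exactly the sets that are upward closed under domination (Theorem 1).
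2. A type fails to dominate another exactly when an associated formula is provable in *intuitionistic propositional logic*. The same translation characterizes the definable elements of the semantic domains (Theorem 2). The domination displayed above turns out to express the unprovability of Peirce's law.
3. Domination and definability are PSPACE-complete when types are written out explicitly. They are hard already at fixed simple types of order 3. For a fixed number of states they are in P, with no bound on order or arity (Theorem 3).

To our knowledge, neither problem has been studied for HFL before. Our results concern the structure of typability games, and we make no claim about the running time of model checkers.

Section 2 fixes notation. Section 3 introduces domination and the translation, and Section 4 proves their correctness. Section 5 determines the complexity. Section 6 compares the results with earlier work, and Section 7 concludes.

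## 2 Preliminaries

### 2.1 HFL

We follow the conventions of [7]. Let $\mathcal L=(Q,\mathcal A,\longrightarrow,q_0)$ be a finite labeled transition system (LTS). *Kinds* (simple types) and formulas are given by

$$\eta::=\mathtt o\mid\eta_1\to\eta_2,$$

$$\varphi::=\mathtt{true}\mid\mathtt{false}\mid X\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\langle a\rangle\varphi\mid[a]\varphi\mid\mu X^\eta.\varphi\mid\nu X^\eta.\varphi\mid\lambda X^\eta.\varphi\mid\varphi\,\varphi .$$

All formulas are well kinded. The order of $\mathtt o$ is $0$, and $\mathit{order}(\eta_1\to\eta_2)=\max(\mathit{order}(\eta_1)+1,\mathit{order}(\eta_2))$.

The domain $D_{\mathtt o}$ is $(2^Q,\subseteq)$, and $D_{\eta_1\to\eta_2}$ is the lattice of monotone functions under the pointwise order $\sqsubseteq$. The value $[\![\varphi]\!]v$ of a formula is monotone in the valuation $v$. An element is *definable* if it is the value of a closed formula. We use $\lor$ and $\land$ pointwise at all kinds. An empty disjunction is $\mathtt{false}$, and an empty conjunction is $\mathtt{true}$.

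Since the domains are finite, each fixpoint can be replaced by a finite iterate without changing its value on $\mathcal L$ [1]. After $\beta$-normalization and $\eta$-expansion, every formula is therefore equivalent on $\mathcal L$ to a *normal form* $\lambda\vec X.\psi$. Here $\psi$ has kind $\mathtt o$ and is generated by

$$\psi::=\mathtt{true}\mid\mathtt{false}\mid\psi\lor\psi\mid\psi\land\psi\mid\langle a\rangle\psi\mid[a]\psi\mid X\,\varphi_1\cdots\varphi_\ell ,$$

where the $\varphi_i$ are normal forms.

A formula $\psi$ of kind $\mathtt o$ *separates* $(q,q')$ *under* $(v,v')$ if $q\in[\![\psi]\!]v$ and $q'\notin[\![\psi]\!]v'$. It still does so if $v$ is increased or $v'$ is decreased.

**Lemma 1.** Let $d,d'\in D_\eta$, let $v,v'$ be valuations, and let $\vec X$ be fresh variables. Suppose that, whenever $q\in d\,\vec e$ and $q'\notin d'\,\vec e\,'$, some formula separates $(q,q')$ under $(v[\vec X\mapsto\vec e],\,v'[\vec X\mapsto\vec e\,'])$. Then some $\varphi$ satisfies $d\sqsubseteq[\![\varphi]\!]v$ and $[\![\varphi]\!]v'\sqsubseteq d'$.

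*Proof.* Take $\varphi=\lambda\vec X.\bigvee_{(\vec e,q)}\bigwedge_{(\vec e\,',q')}\psi_{\vec e,q,\vec e\,',q'}$, where the $\psi$'s are the given separating formulas. At a point with $q\in d\,\vec e$, the corresponding disjunct is true under $v$. At a point with $q'\notin d'\,\vec e\,'$, every disjunct has a conjunct that is false under $v'$. ∎

### 2.2 Types and the Typability Game

Types and intersections are given by $\tau::=q\mid\sigma\to\tau$ and $\sigma::=\{\tau_1,\dots,\tau_k\}$. Each refines a kind, which we regard as part of it. We write $\top$ for the empty intersection, and sometimes omit the braces around a singleton. The letter $\theta$ also ranges over types, and $\rho,\pi,K$ range over intersections. Every type has the form $\rho_1\to\dots\to\rho_\ell\to q$, abbreviated $\vec\rho\to q$.

By induction on kinds, an intersection $\sigma$ determines two elements:

$$\begin{aligned}
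q\in\lfloor\sigma\rfloor\,\vec e&\iff\text{some }\vec\rho\to q\in\sigma\text{ has }\lfloor\rho_i\rfloor\sqsubseteq e_i\text{ for all }i,\\
q\notin\lceil\sigma\rceil\,\vec e&\iff\text{some }\vec\rho\to q\in\sigma\text{ has }e_i\sqsubseteq\lfloor\rho_i\rfloor\text{ for all }i.
\end{aligned}$$

An element $d$ *has type* $\vec\rho\to q$ if $q\in d\,\lfloor\rho_1\rfloor\cdots\lfloor\rho_\ell\rfloor$. A closed formula has the types of its value. Monotonicity of $d$ gives

$$\lfloor\sigma\rfloor\sqsubseteq d\iff d\text{ has every type in }\sigma,\qquad d\sqsubseteq\lceil\sigma\rceil\iff d\text{ has no type in }\sigma.\tag{1}$$

By induction on kinds, every $d$ equals $\lfloor\sigma\rfloor$, where $\sigma$ is the set of its types.

The typing and subtyping rules of [7] are sound and complete for this interpretation [10]. We use them only through the following two equivalences, which the reader may take as definitions.

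- $\tau\le_{\mathcal L}\tau'$ holds iff $\lfloor\{\tau\}\rfloor$ has type $\tau'$.
- For fixpoint-free $\varphi$, the judgment $\Gamma\vdash_{\mathcal L}\varphi:\tau$ holds iff the value of $\varphi$ under $X\mapsto\lfloor\Gamma(X)\rfloor$ has type $\tau$.

A *hierarchical equation system* (HES) is a sequence $\mathcal E=(F_1=_{\alpha_1}\varphi_1;\dots;F_n=_{\alpha_n}\varphi_n)$, where $\alpha_j\in\{\mu,\nu\}$, the $\varphi_j$ are fixpoint-free, and $F_1$ is outermost. We write $d_j$ for the value of $F_j$ in its solution. By the standard translations between formulas and HESs [7, 10], the values of HES variables are exactly the definable elements.

The *typability game* $\mathbf{TG}(\mathcal L,\mathcal E)$ is played as follows. At $F_j:\tau$, player 0 chooses an environment $\Gamma$ for the fixpoint variables such that $\Gamma\vdash_{\mathcal L}\varphi_j:\tau$. Player 1 then moves to a binding in $\Gamma$. A player who cannot move loses. The parity condition awards an infinite play to player 0 iff $\alpha_j=\nu$, where $j$ is least such that $F_j$ occurs infinitely often. The *winning region of* $F_j$ is the set of types $\tau$ such that player 0 wins from $F_j:\tau$.

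## 3 Domination and Its Characterization

### 3.1 Domination

**Definition 1 (Domination).** For types of the same kind, $\tau\preceq_{\mathcal L}\tau'$ holds if every closed formula of type $\tau$ has type $\tau'$.

Let $R$ be a relation between types of equal kinds, and put

$$\Gamma^R=\Gamma\cup\{F:\tau'\mid F:\tau\in\Gamma,\ \tau\mathrel R\tau'\}.$$

The game $\mathbf{TG}_R(\mathcal L,\mathcal E)$ allows player 0 to choose $\Gamma$ whenever $\Gamma^R\vdash_{\mathcal L}\varphi_j:\tau$. Player 1 must still answer with a binding in $\Gamma$. Call $R$ *safe* if, for every $\mathcal E$, every position $F_j:\tau$ has the same winner in $\mathbf{TG}_R(\mathcal L,\mathcal E)$ as in $\mathbf{TG}(\mathcal L,\mathcal E)$.

**Theorem 1.** Let $\mathcal L$ be a finite LTS.

1. A relation $R$ is safe iff $R\subseteq{\preceq_{\mathcal L}}$.
2. A set of types of one kind is the winning region of a variable in some HES iff it is upward closed under $\preceq_{\mathcal L}$.

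We study two decision problems, with types written out as syntax trees.

- **Domination.** Given $\mathcal L$, $\tau$ and $\tau'$, does $\tau\preceq_{\mathcal L}\tau'$ hold?
- **Definability.** Given $\mathcal L$ and $\sigma$, is $\lfloor\sigma\rfloor$ definable?

By Lemma 5 below, the second problem asks whether the supertypes of the members of $\sigma$ form the winning region of some variable.

### 3.2 The Idea of the Translation

Introduce a propositional atom $p_{q,q'}$ for each pair of states, read as "some formula separates $(q,q')$". Let $\mathsf M_{\mathcal L}$ consist of the following axioms, for all states $q,q'$ and actions $a$:

$$\Big(\bigwedge_{r':\,q'\xrightarrow{a}r'}p_{r,r'}\Big)\supset p_{q,q'}\quad\text{for each }q\xrightarrow{a}r,\qquad\quad
\Big(\bigwedge_{r:\,q\xrightarrow{a}r}p_{r,r'}\Big)\supset p_{q,q'}\quad\text{for each }q'\xrightarrow{a}r'.$$

A truth assignment satisfies $\mathsf M_{\mathcal L}$ exactly when its false atoms form a bisimulation.

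At higher kinds, a formula can also use its arguments to separate states. An argument of kind $\mathtt o$ separates some pairs outright, and so contributes atoms as hypotheses. A functional argument separates a pair provided that it receives suitable inputs, and so contributes implications. To construct such an input, the formula may introduce a $\lambda$-bound variable, which supplies further hypotheses inside its scope only. This is how hypotheses behave in intuitionistic natural deduction.

A specification of a formula usually constrains many points at once. Lemma 1 allows us to treat them two at a time, which keeps the number of atoms at $|Q|^2$.

Unlike subtyping, domination cannot be propagated through the arrow. If $q$ cannot reach $r$, then $r\to q\preceq_{\mathcal L}\top\to q$ (see the proof of Proposition 1). Yet $\lambda F.\lambda X.F\,X$ has type $(r\to q)\to r\to q$ and does not have type $(r\to q)\to\top\to q$. The hypotheses record this dependence on the arguments in scope.

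### 3.3 The Translation

**Definition 2 (Specification).** For intersections $\sigma,\sigma'$ of the same kind there are two *specifications* $\xi$, with bounds $(\xi^+,\xi^-)$ as follows:

- $\sigma\mathbin{\#}\sigma'$ has bounds $(\lfloor\sigma\rfloor,\lceil\sigma'\rceil)$;
- $\sigma\trianglelefteq\sigma'$ has bounds $(\lfloor\sigma\rfloor,\lfloor\sigma'\rfloor)$.

A closed formula $\varphi$ *realizes* $\xi$ if $\xi^+\sqsubseteq[\![\varphi]\!]\sqsubseteq\xi^-$.

Thus $\tau\not\preceq_{\mathcal L}\tau'$ iff $\{\tau\}\mathbin{\#}\{\tau'\}$ is realizable, and $\lfloor\sigma\rfloor$ is definable iff $\sigma\trianglelefteq\sigma$ is realizable.

A *blocker* of $\sigma'$ at $q'$ is formed by choosing, for each $\vec\rho\,'\to q'\in\sigma'$, an index $i$ and a type in $\rho'_i$. It is the tuple $(K_1,\dots,K_\ell)$ in which $K_i$ collects the types chosen with index $i$.

**Definition 3 (Translation).** The *cases* of a specification are tuples $(\xi_1,\dots,\xi_\ell;q,q')$, defined as follows.

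- The specification $\sigma\mathbin{\#}\sigma'$ has the case $(\rho_1\trianglelefteq\rho_1',\dots,\rho_\ell\trianglelefteq\rho'_\ell;\,q,q')$ for each $\vec\rho\to q\in\sigma$ and each $\vec\rho\,'\to q'\in\sigma'$.
- The specification $\sigma\trianglelefteq\sigma'$ has the case $(\rho_1\mathbin{\#}K_1,\dots,\rho_\ell\mathbin{\#}K_\ell;\,q,q')$ for each $\vec\rho\to q\in\sigma$, each $q'\in Q$ and each blocker $\vec K$ of $\sigma'$ at $q'$.

By induction on kinds, put

$$\mathsf T(\xi)=\bigwedge_{(\xi_1,\dots,\xi_\ell;\,q,q')\text{ a case of }\xi}\Big(\mathsf T(\xi_1)\land\dots\land\mathsf T(\xi_\ell)\supset p_{q,q'}\Big).$$

We write $\vdash_{\mathrm i}$ for provability in intuitionistic propositional logic. Our main result is the following.

**Theorem 2 (Characterization).** Over a finite LTS $\mathcal L$, a specification $\xi$ of any kind is realizable iff $\mathsf M_{\mathcal L}\vdash_{\mathrm i}\mathsf T(\xi)$. In particular,

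$$\tau\preceq_{\mathcal L}\tau'\iff\mathsf M_{\mathcal L}\nvdash_{\mathrm i}\mathsf T(\{\tau\}\mathbin{\#}\{\tau'\}),$$

$$\lfloor\sigma\rfloor\text{ is definable}\iff\mathsf M_{\mathcal L}\vdash_{\mathrm i}\mathsf T(\sigma\trianglelefteq\sigma).$$

At kind $\mathtt o$, the first equivalence is the Hennessy–Milner theorem for finite systems. In general, a domination is witnessed by a Kripke model of $\mathsf M_{\mathcal L}$, that is, by a partially ordered family of shrinking bisimulations.

*Example 1.* The file protocol of [7] has the transitions $q_0\xrightarrow{\mathit{read}}q_0$, $q_0\xrightarrow{\mathit{close}}q_1$ and $q_1\xrightarrow{\mathit{end}}q_2$. Write $p_i$ for $p_{q_i,q_i}$. The axioms prove every $p_{q,q'}$ with $q\ne q'$, and otherwise amount to $p_2\supset p_1$ and $p_1\supset p_0$. Let

$$\tau=((q_0\to q_1)\to q_0)\to q_0,\qquad\tau'=((\top\to q_1)\to q_0)\to q_0.$$

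Modulo the axioms, $\mathsf T(\{\tau\}\mathbin{\#}\{\tau'\})$ is Peirce's law

$$((p_0\supset p_1)\supset p_0)\supset p_0 .$$

It fails in the two-world model where $p_0$ holds only in the upper world and $p_1,p_2$ hold nowhere. Hence $\tau\preceq_{\mathcal L}\tau'$. No one-world model witnesses this domination, because Peirce's law is classically valid. ∎

**Proposition 1.** The relations $\preceq_{\mathcal L}$ and $\le_{\mathcal L}$ agree at all kinds iff $\mathcal L$ is strongly connected and has no two distinct bisimilar states.

*Proof.* Distinct bisimilar states dominate each other but are unrelated by subtyping.

Suppose that $q$ cannot reach $r$. Make $p_{t,t}$ false for all $t$ reachable from $q$, and make all other atoms true. This assignment satisfies $\mathsf M_{\mathcal L}$ and refutes $(\bigwedge_{r'}p_{r,r'})\supset p_{q,q}$. By Theorem 2, $r\to q\preceq_{\mathcal L}\top\to q$, which is not an instance of subtyping.

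Conversely, assume both conditions. Each singleton $\{q\}$ is defined by a formula $\chi_q$ [6], and $\mathsf{EF}\,\psi=\mu Y.\psi\lor\bigvee_a\langle a\rangle Y$ tests whether $\psi$ is nonempty. By induction on kinds, every $\lfloor\sigma\rfloor$ is defined by

$$\varphi_\sigma=\lambda\vec X.\bigvee_{\vec\rho\to q\in\sigma}\Big(\chi_q\land\bigwedge_i\ \bigwedge_{\vec\pi\to r\in\rho_i}\mathsf{EF}\,(\chi_r\land X_i\,\varphi_{\pi_1}\cdots\varphi_{\pi_k})\Big).$$

So $\tau\preceq_{\mathcal L}\tau'$ implies that $\lfloor\{\tau\}\rfloor$ has type $\tau'$, that is, $\tau\le_{\mathcal L}\tau'$. The other inclusion always holds, by (1). ∎

## 4 Correctness

We prove the two directions of Theorem 2 separately, and then prove Theorem 1. The next lemma is the only property of cases that we need.

**Lemma 2.** We have both $q\in\xi^+\vec e$ and $q'\notin\xi^-\vec e\,'$ iff $\xi$ has a case $(\xi_1,\dots,\xi_\ell;q,q')$ with $\xi_i^+\sqsubseteq e_i$ and $e'_i\sqsubseteq\xi_i^-$ for all $i$.

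*Proof.* For $\sigma\mathbin{\#}\sigma'$, this restates the definitions of $\lfloor\sigma\rfloor$ and $\lceil\sigma'\rceil$.

For $\sigma\trianglelefteq\sigma'$, the condition $q'\notin\lfloor\sigma'\rfloor\,\vec e\,'$ says that, for each $\vec\rho\,'\to q'\in\sigma'$, some $e'_i$ lacks some type in $\rho'_i$. By (1), this is equivalent to the existence of a blocker $\vec K$ at $q'$ with $e'_i\sqsubseteq\lceil K_i\rceil$ for all $i$. The condition on $\vec e$ is again the definition of $\lfloor\sigma\rfloor$. ∎

A *context* $\Theta$ is a finite map from variables to specifications of their kinds. It gives two valuations, $\Theta^+(X)=\Theta(X)^+$ and $\Theta^-(X)=\Theta(X)^-$. Separation *under* $\Theta$ means separation under $(\Theta^+,\Theta^-)$. A formula with free variables in $\mathit{dom}(\Theta)$ *realizes $\xi$ under $\Theta$* if

$$\xi^+\sqsubseteq[\![\varphi]\!]\Theta^+\quad\text{and}\quad[\![\varphi]\!]\Theta^-\sqsubseteq\xi^-.$$

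In particular, $X$ realizes $\Theta(X)$ under $\Theta$.

### 4.1 Soundness of the Translation

**Lemma 3 (Soundness).** If $\mathsf M_{\mathcal L}\vdash_{\mathrm i}\mathsf T(\xi)$, then $\xi$ is realizable.

*Proof.* Consider the Kripke model whose worlds are the contexts, ordered by extension. Let $\Theta$ force $p_{q,q'}$ iff some formula separates $(q,q')$ under $\Theta$. This is preserved by extension.

Every world forces $\mathsf M_{\mathcal L}$. Indeed, suppose that $q\xrightarrow{a}r$ and that $\psi_{r'}$ separates $(r,r')$ for every $a$-successor $r'$ of $q'$. Then $\langle a\rangle\bigwedge_{r'}\psi_{r'}$ separates $(q,q')$. The other axioms are verified dually, using $[a]\bigvee_r\psi_r$.

We show by induction on the kind of $\xi$ that

$$\Theta\text{ forces }\mathsf T(\xi)\iff\text{some formula realizes }\xi\text{ under }\Theta .$$

Suppose that $\varphi$ realizes $\xi$ under $\Theta$. Take a case $(\vec\xi;q,q')$ of $\xi$ and a world $\Theta_1\supseteq\Theta$ that forces every $\mathsf T(\xi_i)$. The induction hypothesis gives realizers $\varphi_i$ of $\xi_i$ under $\Theta_1$. Apply Lemma 2 with $e_i=[\![\varphi_i]\!]\Theta_1^+$ and $e_i'=[\![\varphi_i]\!]\Theta_1^-$. It shows that $\varphi\,\varphi_1\cdots\varphi_\ell$ separates $(q,q')$ under $\Theta_1$. Thus $\Theta$ forces $\mathsf T(\xi)$.

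Conversely, suppose that $\Theta$ forces $\mathsf T(\xi)$, and fix fresh variables $\vec X$. Let $q\in\xi^+\vec e$ and $q'\notin\xi^-\vec e\,'$, and take the case $(\vec\xi;q,q')$ supplied by Lemma 2. In the world $\Theta_1=\Theta[\vec X\mapsto\vec\xi]$, each $X_i$ realizes $\xi_i$. By the induction hypothesis, $\Theta_1$ forces every $\mathsf T(\xi_i)$, and hence $p_{q,q'}$. So some formula separates $(q,q')$ under $\Theta_1$. By monotonicity, it also separates $(q,q')$ under $(\Theta^+[\vec X\mapsto\vec e],\,\Theta^-[\vec X\mapsto\vec e\,'])$. Lemma 1 now yields a realizer of $\xi$ under $\Theta$.

Intuitionistic logic is sound for Kripke models, so the empty context forces $\mathsf T(\xi)$. The claim gives a closed realizer. ∎

### 4.2 Completeness of the Translation

**Lemma 4 (Completeness).** If $\xi$ is realizable, then $\mathsf M_{\mathcal L}\vdash_{\mathrm i}\mathsf T(\xi)$.

*Proof.* Write $\Theta\vdash A$ if $A$ is intuitionistically provable from $\mathsf M_{\mathcal L}$ and the formulas $\mathsf T(\Theta(X))$. We prove two statements by simultaneous induction on normal forms.

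- (a) If $\psi$ separates $(q,q')$ under $\Theta$, then $\Theta\vdash p_{q,q'}$.
- (b) If $\lambda\vec X.\psi$ realizes $\xi$ under $\Theta$, then $\Theta\vdash\mathsf T(\xi)$.

For (b), take a case $(\vec\xi;q,q')$ of $\xi$. Lemma 2 gives $q\in\xi^+\xi_1^+\cdots\xi_\ell^+$ and $q'\notin\xi^-\xi_1^-\cdots\xi_\ell^-$. Hence $\psi$ separates $(q,q')$ under $\Theta[\vec X\mapsto\vec\xi]$. Apply (a) to $\psi$ and discharge the hypotheses $\mathsf T(\xi_i)$. This proves the conjunct of $\mathsf T(\xi)$ belonging to the case.

For (a), we examine the form of $\psi$.

- The formulas $\mathtt{true}$ and $\mathtt{false}$ separate no pair.
- If a conjunction or disjunction separates $(q,q')$, then so does one of its components.
- If $\langle a\rangle\psi_1$ separates $(q,q')$, there is $q\xrightarrow{a}r$ such that $\psi_1$ separates $(r,r')$ for all $q'\xrightarrow{a}r'$. Use the induction hypothesis and an axiom of the first form. The case $[a]\psi_1$ is dual.
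- If $X\,\varphi_1\cdots\varphi_\ell$ separates $(q,q')$, Lemma 2 gives a case $(\vec\xi;q,q')$ of $\Theta(X)$ such that each $\varphi_i$ realizes $\xi_i$ under $\Theta$. By (b), $\Theta\vdash\mathsf T(\xi_i)$ for all $i$. The corresponding conjunct of $\mathsf T(\Theta(X))$ then yields $p_{q,q'}$.

The lemma is (b) for the empty context. ∎

### 4.3 Domination in Typability Games

Subsumption inside a game needs justification, because the assumptions of player 0 may be circular. The reason it is safe is that the finite approximants of [7, Definition 2] are themselves definable, and therefore respect domination.

**Lemma 5.** Let $R\subseteq{\preceq_{\mathcal L}}$. Player 0 wins $\mathbf{TG}_R(\mathcal L,\mathcal E)$ from $F_j:\tau$ iff $d_j$ has type $\tau$.

For $R=\emptyset$, this is the characterization of [10].

*Proof.* Fix $m$ greater than the heights of the domains of all the $F_j$. For an index $\beta\in\{0,\dots,m\}^j$ with $\beta_j>0$, define an index of length $k$ by

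$$\beta(k)=\begin{cases}(\beta_1,\dots,\beta_k)&\text{if }k<j,\\(\beta_1,\dots,\beta_{j-1},\beta_j-1,m,\dots,m)&\text{if }k\ge j.\end{cases}$$

If $\beta_j=0$, let $d^\beta$ be the least element when $\alpha_j=\mu$ and the greatest when $\alpha_j=\nu$. Otherwise, let $d^\beta$ be the value of $\varphi_j$ under $F_k\mapsto d^{\beta(k)}$.

Thus $d^\beta$ is the $\beta_j$-th Kleene iterate of equation $j$, with each outer variable $F_k$ fixed to $d^{(\beta_1,\dots,\beta_k)}$ and the inner equations solved. Consequently:

- every $d^\beta$ is definable;
- $d^{(m,\dots,m)}=d_j$;
- changing an entry $m-1$ of $\beta$ to $m$ does not change $d^\beta$.

For $\alpha\in\{\mu,\nu\}$, call $\beta$ an *$\alpha$-index* if $\beta_k=m$ whenever $\alpha_k\ne\alpha$. For an $\alpha$-index of length $j$ with $\beta_j>0$, obtain $\beta[k]$ from $\beta(k)$ by restoring entry $j$ to $m$ if $k\ge j$ and $\alpha_j\ne\alpha$. Then $\beta[k]$ is an $\alpha$-index, and $d^{\beta[k]}=d^{\beta(k)}$.

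In any infinite sequence of steps $\beta\mapsto\beta[k]$ between $\alpha$-indices, the least length $j$ occurring infinitely often satisfies $\alpha_j\ne\alpha$. Otherwise entry $j$ would eventually never increase, yet decrease infinitely often.

Suppose that $d_j$ has type $\tau$. Starting with $(m,\dots,m)$, player 0 maintains at each position $F_i:\theta$ a $\mu$-index $\beta$ of length $i$ such that $d^\beta$ has type $\theta$. Then $\beta_i>0$, since the least element has no type. She chooses

$$\Gamma=\{F_k:\theta_1\mid d^{\beta[k]}\text{ has type }\theta_1\},$$

which is a legal move. If player 1 selects a binding of $F_k$, she continues with $\beta[k]$. She is never stuck, and she wins every infinite play by the preceding paragraph.

Suppose that $d_j$ lacks type $\tau$. Player 1 maintains at $F_i:\theta$ a $\nu$-index $\beta$ such that $d^\beta$ lacks $\theta$. Again $\beta_i>0$, since the greatest element has every type. Let player 0 choose $\Gamma$ with $\Gamma^R\vdash_{\mathcal L}\varphi_i:\theta$. By monotonicity, there is $F_k:\theta_2\in\Gamma^R$ such that $d^{\beta[k]}$ lacks $\theta_2$. This binding comes from some $F_k:\theta_1\in\Gamma$ with $\theta_1\preceq_{\mathcal L}\theta_2$. Since $d^{\beta[k]}$ is definable, it also lacks $\theta_1$. Player 1 selects $F_k:\theta_1$ and continues with $\beta[k]$. He is never stuck, and he wins every infinite play. ∎

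*Proof of Theorem 1.* (1) Lemma 5 shows that every $R\subseteq{\preceq_{\mathcal L}}$ is safe. Conversely, let $\tau\mathrel R\tau'$, and let a closed $\varphi$ have type $\tau$ but not $\tau'$. Take an HES with a variable $F$ of value $[\![\varphi]\!]$, and append the equation $F'=_\mu\lambda\vec X.F\,\vec X$. In $\mathbf{TG}$, player 0 wins $F:\tau$ and loses $F':\tau'$. In $\mathbf{TG}_R$, she wins $F':\tau'$ by moving to $\{F:\tau\}$. So $R$ is not safe.

(2) By Lemma 5, the winning regions of variables are the sets of types of definable elements. These are upward closed by definition. Conversely, let $W$ be upward closed. For $\tau\in W$ and $\tau'\notin W$, choose a closed $\varphi_{\tau,\tau'}$ that has type $\tau$ and lacks $\tau'$. The types of $\bigvee_{\tau\in W}\bigwedge_{\tau'\notin W}\varphi_{\tau,\tau'}$ are exactly those in $W$. ∎

## 5 Complexity

**Theorem 3.** Let the input consist of a finite LTS and explicitly written types, with total size $N$.

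1. Domination and Definability are in PSPACE, with the kind part of the input.
2. Both are solvable in time $f(|Q|)\cdot N^{O(1)}$ for a computable $f$, again with the kind part of the input.
3. Domination is in P for kinds of order at most 2.
4. Let $\zeta=(\mathtt o\to\mathtt o)\to\mathtt o$. Domination is PSPACE-hard at the kind $\zeta\to\mathtt o$. This holds even for deterministic LTSs whose states are all reachable and pairwise non-bisimilar.
5. Definability is PSPACE-hard at the kind $\mathtt o\to\mathtt o\to\mathtt o\to\zeta\to\mathtt o$.

### 5.1 Upper Bounds

*Proof of Theorem 3 (1).* There may be exponentially many blockers, but they need not be listed. The formula $\mathsf T(\rho\mathbin{\#}K)$ is the conjunction of the formulas $\mathsf T(\rho\mathbin{\#}\{\theta\})$ for $\theta\in K$. Distributivity and the law $((A\lor B)\supset P)\equiv(A\supset P)\land(B\supset P)$ are intuitionistically valid. Hence $\mathsf T(\sigma\trianglelefteq\sigma')$ is equivalent to

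$$\bigwedge_{\vec\rho\to q\in\sigma}\ \bigwedge_{q'\in Q}\Big(\Big(\bigwedge_{\vec\rho\,'\to q'\in\sigma'}\ \bigvee_i\ \bigvee_{\theta\in\rho_i'}\mathsf T(\rho_i\mathbin{\#}\{\theta\})\Big)\supset p_{q,q'}\Big).\tag{2}$$

Use (2) recursively. Each pair consisting of a type occurrence in $\sigma$ and one in $\sigma'$ is then processed at most once, so the resulting formula is computed in polynomial time. The same holds for $\mathsf M_{\mathcal L}$. Intuitionistic propositional provability is in PSPACE [17], and Theorem 2 gives the claim. ∎

*Proof of Theorem 3 (2).* By Diego's theorem [5], there are only finitely many implicational formulas in a given finite set of atoms, up to intuitionistic equivalence. Every formula built from atoms, truth, $\land$ and $\supset$ is equivalent to a conjunction of implicational formulas. So the formulas of this fragment in the atoms $p_{q,q'}$ form a finite algebra $\mathbf H$ modulo equivalence. Its tables are computable from $|Q|$, by closing the atoms under the operations and deciding equivalence.

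We evaluate $\mathsf T$ in $\mathbf H$, bottom-up over pairs of subexpressions of the input. Only the conjunction over blockers needs attention. Fix $\vec\rho\to q\in\sigma$ and $q'$. Start with the set $E\subseteq\mathbf H$ containing only truth. For each $\vec\rho\,'\to q'\in\sigma'$ in turn, replace $E$ by

$$\{\,h\land\mathsf T(\rho_i\mathbin{\#}\{\theta\})\mid h\in E,\ 1\le i\le\ell,\ \theta\in\rho'_i\,\}.$$

At the end, $E$ is the set of values taken by $\bigwedge_i\mathsf T(\rho_i\mathbin{\#}K_i)$ as $\vec K$ ranges over the blockers. The required conjunction is $\bigwedge_{h\in E}(h\supset p_{q,q'})$, and $|E|\le|\mathbf H|$ throughout. Finally, test whether $\bigwedge\mathsf M_{\mathcal L}\supset\mathsf T(\xi)$ evaluates to truth. ∎

*Proof of Theorem 3 (3).* For $\tau=\vec\rho\to q$ and $\tau'=\vec\rho\,'\to q'$, we must decide whether $p_{q,q'}$ follows from $\mathsf M_{\mathcal L}$ and the formulas $\mathsf T(\rho_i\trianglelefteq\rho_i')$. The $\rho_i$ have order at most 1. So in form (2), all hypotheses are conjunctions of implications $P\supset p$, where $P$ is a monotone combination of atoms.

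Compute the least set of atoms closed under these implications. All its members are provable. It is also a classical model of the hypotheses, so no other atom is provable. ∎

### 5.2 Lower Bounds

We reduce from the truth of a quantified Boolean formula

$$\Phi=\mathsf Q_1x_1\cdots\mathsf Q_nx_n.\ c_1\land\dots\land c_k,$$

where the $c_j$ are clauses. Let $S=\{s_0,\dots,s_n,c_1,\dots,c_k\}$, and let $U_l\subseteq S$ be the set of clauses containing the literal $l$. The intersection $\sigma_\Phi$ of kind $\zeta$ consists of:

- $\{U_{x_i}\to s_i\}\to s_{i-1}$ and $\{U_{\neg x_i}\to s_i\}\to s_{i-1}$, for each $i$ with $\mathsf Q_i=\exists$;
- $\{U_{x_i}\to s_i,\ U_{\neg x_i}\to s_i\}\to s_{i-1}$, for each $i$ with $\mathsf Q_i=\forall$;
- $\{\top\to c_1,\dots,\top\to c_k\}\to s_n$.

For a set $H$ of clauses, call $s\in S$ *good for* $H$ if $s\in H$, or if there is $\rho\to s\in\sigma_\Phi$ such that $t$ is good for $H\cup U$ for every $U\to t\in\rho$. This recursion is well founded.

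By downward induction on $i$, the state $s_i$ is good for $H$ iff the following holds under the quantifiers $\mathsf Q_{i+1}x_{i+1}\cdots\mathsf Q_nx_n$: every clause outside $H$ contains a true literal over $x_{i+1},\dots,x_n$. Therefore

$$\Phi\text{ is true}\iff s_0\text{ is good for }\emptyset\iff\text{some }s\in S\text{ is good for }\emptyset .\tag{3}$$

We use two systems. Each has a set $C\supseteq S$ of *inner* states, colored by elements of $S$, a relation $G\subseteq C\times C$, and *roots* $q_0,q_1\notin C$. An inner state of color $s$ has a self-loop labeled $s$. Each $g=(r,r')\in G$ is also an action, with transitions $q_0\xrightarrow{g}r$ and $q_1\xrightarrow{g}r'$.

- In $\mathcal L_1$, we take $C=S$, with each state its own color. The relation $G$ is the identity, and $q_1=q_0$.
- In $\mathcal L_2$, we take $C=S\times\mathbb Z_3$, where $(s,i)$ has color $s$ and $s$ is identified with $(s,0)$. The roots are distinct, and $G$ relates $(s,i)$ to $(s,i)$ and to $(s,i+1)$. In addition, $r\xrightarrow{u}r'$ for all $r,r'\in C$, where $u$ is a new action. We write $A_i=S\times\{i\}$ and $B_i=A_i\cup A_{i+1}$.

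In both systems, put

$$\pi=\{\top\to r\mid r\in C\setminus S\}\cup\{s\to t\mid s,t\in S\},\qquad K=\{\pi\to s\mid s\in S\}.$$

The definitions give

$$r\notin\lceil K\rceil\,h\iff r\in S,\quad h(Q)\subseteq C\quad\text{and}\quad h(Q\setminus S)\cap S=\emptyset.\tag{4}$$

Let $v(X)=\lfloor\sigma_\Phi\rfloor$ and $v'(X)=\lceil K\rceil$. In $\mathcal L_2$ there are three more variables $Y_0,Y_1,Y_2$, with $v(Y_i)=A_i$ and $v'(Y_i)=B_i\cup\{q_0,q_1\}$.

**Lemma 6.** In either system, some formula separates $(q_0,q_1)$ under $(v,v')$ iff $\Phi$ is true.

*Proof.* Allow the valuations to be extended by variables $Z$ of kind $\mathtt o$, where $v(Z)$ is a set of clauses and $v'(Z)=Q\setminus S$. Let $H$ be the union of the sets $v(Z)$. We claim that a pair $(r,r')\in G$ can be separated iff $r=r'\in S$ and $r$ is good for $H$.

Suppose that $s$ is good for $H$. We follow the recursive definition. If $s\in v(Z)$, then $Z$ separates $(s,s)$. Otherwise take the witnessing $\rho\to s$. For each $U\to t\in\rho$, induction gives $\psi_{U,t}$ separating $(t,t)$ when a fresh $Z$ has $v(Z)=U$. Put

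$$\varphi=\lambda Z.\bigvee_{U\to t\in\rho}\langle t\rangle\psi_{U,t}.$$

Under $v$, it has every type in $\rho$. Under $v'$, it satisfies the two conditions on $h$ in (4), since only inner states have $t$-transitions and the only such state in $S$ is $t$. So $X\,\varphi$ separates $(s,s)$.

Conversely, let a normal form $\psi$ separate $(r,r')\in G$. We use induction on $\psi$. Constants, conjunctions and disjunctions are handled as in Lemma 4. Note that $r$ and $r'$ have the same color and enable the same actions.

- A modality whose action is disabled at both states does not separate them. If its action is their color, its body separates $(r,r')$.
- If $\psi$ begins with a $u$-modality in $\mathcal L_2$, its body separates a whole row or column of $C\times C$. Every row and column contains a pair of distinct states related by $G$. This contradicts the induction hypothesis.
- The variable $Y_i$ separates no pair in $G$, because $G(A_i)=B_i$.
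- If $\psi=Z$, then $r\in H$ and $r'\in S$. Hence $r=r'$, and $r$ is good for $H$.
- Let $\psi=X(\lambda Z.\psi_1)$. Under $v$, the argument has every type in $\rho$ for some $\rho\to r\in\sigma_\Phi$. By (4), $r'\in S$, so $r'=r$. Also by (4), for each $U\to t\in\rho$, the body $\psi_1$ separates $(t,t)$ when $v(Z)=U$. Thus $t$ is good for $H\cup U$, and $r$ is good for $H$.

This proves the claim.

If $\Phi$ is true, (3) and the claim give a formula $\psi$ separating $g=(s_0,s_0)$. Then $\langle g\rangle\psi$ separates $(q_0,q_1)$.

Conversely, take a smallest normal form separating $(q_0,q_1)$. It is not a constant, conjunction or disjunction. It is not headed by a variable, since no such formula holds at $q_0$ under $v$. Hence it begins with a modality for some $g\in G$, and its body separates $g$. By the claim and (3), $\Phi$ is true. ∎

*Proof of Theorem 3 (4).* The system $\mathcal L_1$ is deterministic, and its states are reachable and pairwise non-bisimilar. By (4), we have $\lceil K\rceil=\lfloor\sigma'\rfloor$ for the polynomial-size intersection

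$$\sigma'=\{\top\to q_0\}\ \cup\ \{(Q\to q_0)\to s\mid s\in S\}\ \cup\ \{(q_0\to t)\to s\mid s,t\in S\}.$$

Lemma 6 says that $\sigma_\Phi\to q_0\not\preceq_{\mathcal L}\sigma'\to q_0$ iff $\Phi$ is true. ∎

Definability needs a further idea. The reduction must write down the *entire* meaning of a formula without knowing a strategy for $\Phi$. The arguments $Y_i$ make this possible. When a root is compared with itself, they name all inner states, so the types of $X$ can be tested directly. When $q_0$ is compared with $q_1$, the relation $G$ blurs these names, and what remains is the problem of Lemma 6.

*Proof of Theorem 3 (5).* Over $\mathcal L_2$, define $d$ by letting $d\,e_0\,e_1\,e_2\,x$ contain only roots, as follows.

- It contains $q_0$ iff either $e_i\cap C\not\subseteq A_i$ for some $i$, or $A_i\subseteq e_i$ for all $i$ and $x$ has every type in $\sigma_\Phi$.
- It contains $q_1$ iff either $e_i\cap C\not\subseteq B_i$ for some $i$, or $B_i\subseteq e_i$ for all $i$ and $x$ has some type in $K$.

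We have $d=\lfloor\sigma\rfloor$ for an intersection $\sigma$ computable in polynomial time. Each first alternative needs one type for each $i$ and each offending state. The second alternatives need the types $A_0\to A_1\to A_2\to\sigma_\Phi\to q_0$ and $B_0\to B_1\to B_2\to\{\theta\}\to q_1$ for $\theta\in K$. We show that $d$ is definable iff $\Phi$ is true.

If $\varphi$ defines $d$, then $\varphi\,Y_0\,Y_1\,Y_2\,X$ separates $(q_0,q_1)$ under $(v,v')$. So $\Phi$ is true by Lemma 6.

Conversely, assume that $\Phi$ is true. Let $q\in d\,\vec e\,x$ and $q'\notin d\,\vec e\,'x'$. By Lemma 1, it suffices to separate $(q,q')$ under the valuations $w=[\vec Y\mapsto\vec e,\,X\mapsto x]$ and $w'=[\vec Y\mapsto\vec e\,',\,X\mapsto x']$.

The state $q$ is a root. If $q'\in C$, then $[u]\mathtt{false}$ separates the pair. So let $q'$ be a root too, and assume that no formula $\langle g\rangle Y_i$ separates the pair. Write $E_i=e_i\cap C$ and $E_i'=e_i'\cap C$.

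*Case $q=q'$.* The assumption gives $E_i\subseteq E'_i$. The first alternative in the definition of $d$ fails for $\vec e\,'$, hence also for $\vec e$. So the second holds for $(\vec e,x)$. It follows that $E_i=E_i'=A_i$ if $q=q_0$, and $E_i=E_i'=B_i$ if $q=q_1$. Since the second alternative fails for $(\vec e\,',x')$, there is a type $\rho\to s\in\sigma_\Phi\cup K$ that $x$ has and $x'$ lacks.

For $r=(t,i)\in C$, put $\chi_r=\langle t\rangle Y_i$ if $q=q_0$, and $\chi_r=\langle t\rangle(Y_{i-1}\land Y_i)$ if $q=q_1$. This formula denotes $\{r\}$ under both $w$ and $w'$. Since $\rho$ mentions only inner states, the formula

$$\varphi_\rho=\lambda Z.\bigvee_{U\to t\in\rho}\Big(\chi_t\land\bigwedge_{r\in U}\langle u\rangle(\chi_r\land Z)\Big)$$

denotes $\lfloor\rho\rfloor$ under both valuations. Hence $\langle g\rangle(X\,\varphi_\rho)$, with $g=(s,s)$, separates $(q,q)$.

*Case $q=q_1$, $q'=q_0$.* Here $G^{-1}(E_i)\subseteq E_i'\subseteq A_i$. The preimage under $G$ of any inner state meets two of the sets $A_j$. So every $E_i$ is empty, contrary to $q_1\in d\,\vec e\,x$. This case does not occur.

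*Case $q=q_0$, $q'=q_1$.* Here $G(E_i)\subseteq E'_i\subseteq B_i$, which forces $E_i\subseteq A_i$. Since $q_0\in d\,\vec e\,x$, we obtain $E_i=A_i$ and $\lfloor\sigma_\Phi\rfloor\sqsubseteq x$. Then $E'_i=B_i$. Since $q_1\notin d\,\vec e\,'x'$, the element $x'$ has no type in $K$, that is, $x'\sqsubseteq\lceil K\rceil$. Thus $v\sqsubseteq w$ and $w'\sqsubseteq v'$, and the formula of Lemma 6 separates $(q_0,q_1)$ under $(w,w')$. ∎

## 6 Related Work

The types, their semantics and the typability game are due to Kobayashi, Lozes and Bruse [10]. Hosoi, Kobayashi and Tsukada [7] prune the game by subtyping, and their comparison of positions prompted our question. Subtyping is complete when types are read as sets of arbitrary monotone functions. We read them as sets of formulas, and Proposition 1 says exactly when the two readings differ. Ordering typings by the sets of terms that have them is the idea behind Wells's definition of principal typings [20].

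Theorem 1 (1) provides an up-to technique. Such techniques have been studied for systems of fixpoint equations by Baldan, König and Padoan [3]. The companion of Pous [15] is a largest technique for a given function, whereas domination is the largest subsumption relation that works for all HESs over a given LTS. Our proof combines the approximants of [7] with the usual signature argument for parity games.

For pure $\lambda$-terms, Loader [12] proved that definability in finite full type hierarchies is undecidable, and Joly [8] reduced the ground set to two elements. Urzyczyn [18] proved that inhabitation of intersection types is undecidable. Salvati et al. [16] connected the two problems. At the other extreme, sufficiently strong constants make all finite elements definable, as in Plotkin's theorem for PCF with parallel operations [13]. The last part of Proposition 1 uses that step-function construction. HFL over a general LTS lies between these extremes: some elements are undefinable, and recognizing them is PSPACE-complete.

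Kripke logical relations were applied to definability by Plotkin [14] and by Jung and Tiuryn [9]. The model of contexts in Lemma 3 follows their method. Lemma 1 is the lattice instance of Baker–Pixley interpolation [2], and the encoding of quantifiers in $\sigma_\Phi$ follows the idea of Statman's hardness proof [17]. What we add is a polynomial-size translation of refinement types that avoids the semantic domains altogether, together with matching lower bounds, including one for exact definability.

Previous work on the expressive power of HFL, such as the capturing theorems of Bruse, Kronenberger and Lange for its polyadic extension [4], asks which properties of states are definable across all systems. Our question concerns the higher-order elements definable over one system.

## 7 Conclusion

We have determined which positions of an HFL typability game imply which others, and which sets of types occur as winning regions of variables. Over finite systems, both questions reduce to intuitionistic propositional logic and are PSPACE-complete. Their complexity therefore stops growing at order 3, although that of model checking grows by one exponential with each order.

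Two questions remain. Our lower bound for definability uses distinct bisimilar states, and we do not know its complexity over bisimulation-minimal systems. We have also not investigated whether domination, or a cheaper relation contained in it, reduces the arenas built by existing model checkers.
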